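\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\proofend}{\hfill\mbox{$\Box$}\bigskip}
\numberwithin{equation}{section}

\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}
\newtheorem{Cor}[Lem]{Corollary.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large Sharp growth of Karhunen--Lo\`eve eigenfunctions and\\[1mm]
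eigenfunction expansions for generalized Wiener bridges}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the normed Karhunen--Lo\`eve eigenfunctions $e_n$ of the Gauss process $B_t-g(t)\int_0^1g'(u)\,\dd B_u$, $t\in[0,1]$, where $B$ is a Wiener process, $g\in C^2[0,1]$, $g(0)=0$ and $\int_0^1g'(u)^2\,\dd u=1$. We show that $\|e_n\|_\infty=o(n^{1/3})$, and that no better bound holds for all such $g$. If $g''$ is H\"older continuous of order $1/2$, then the eigenfunctions are uniformly bounded, and the expansion of every integrable function is equiconvergent inside $(0,1)$ with a sine series. For every modulus of continuity of $g''$ that is not $O(\sqrt\delta)$, we construct a function $g$, with $g'(1)=0$, for which the eigenfunctions are unbounded and the expansion of some continuous function diverges almost everywhere. We find the exact worst-case rates of both effects. For H\"older order $\alpha<1/2$ they are $n^{(1-2\alpha)/3}$ and the Menshov--Rademacher rate $o(\log n)$.
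\end{abstract}

\section{Introduction}

We determine how far the Karhunen--Lo\`eve (KL) eigenfunctions of a generalized Wiener bridge can be from a system of sines. The covariance of such a process is a rank-one perturbation of that of the Wiener process. Perturbations of this kind arise in goodness-of-fit testing (Darling \cite{Dar}), and their spectra were studied by Nazarov \cite{Naz} and by Nazarov and Petrova \cite{NazPet}. Barczy and Lovas \cite[Theorem 1.3]{BarLov} gave an equation for the eigenvalues and an integral formula for the eigenfunctions when the perturbing function is of class $C^2$. In their two worked cases each eigenfunction is a combination of at most two sines.

Several results suggest that trigonometric behaviour should be the rule. The eigenfunctions of the fractional Brownian bridge are sines up to boundary layers and a small remainder (Chigansky, Kleptsyna and Marushkevych \cite{CKM}). Eigenfunction expansions are equiconvergent with trigonometric ones for regular differential operators (see Minkin \cite{Min}), for Sturm--Liouville operators with distributional potentials (Sadovnichaya \cite{Sad}), and for a large class of integral operators (Khromov \cite{Khr}). Khromov's theorem is the closest earlier result known to us, and we discuss it in Appendix \ref{App}. On the other hand, a general Mercer kernel may have unbounded eigenfunctions (Zhou \cite{Zho}), and in applications boundedness often has to be assumed (see \cite[Remark 5]{Rad}). We show that boundedness and equiconvergence can both fail under the hypotheses of \cite{BarLov}. We also find by how much they can fail, and how much extra smoothness restores them.

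We write $\ip{u}{v}=\int_0^1uv\,\dd t$, $\|\cdot\|_p$ for the norm of $L^p=L^p[0,1]$, and $|E|$ for the Lebesgue measure of $E$. Call $g:[0,1]\to\RR$ {\sl admissible} if it is absolutely continuous, $g(0)=0$ and $\|g'\|_2=1$. For a standard Wiener process $B$, the process
\[
Y_t=B_t-g(t)\int_0^1g'(u)\,\dd B_u,\qquad t\in[0,1],
\]
has covariance $s\wedge t-g(s)g(t)$. Its covariance operator is $A=A_0-g\otimes g$, where $A_0$ has kernel $s\wedge t$. The eigenvalues of $A_0$ are $\mu_k^{-2}$ and its eigenfunctions are $h_k$, where
\[
\mu_k=(k-\tfrac12)\pi,\qquad h_k(t)=\sqrt2\sin(\mu_kt),\qquad k\in\NN=\{1,2,\dots\}.
\]
Let $\lambda_1\ge\lambda_2\ge\dots$ be the positive eigenvalues of $A$, and let $e_1,e_2,\dots$ be any corresponding orthonormal eigenfunctions. By the minimax principle, the numbers $\nu_n=\lambda_n^{-1/2}$ satisfy
\begin{equation}\label{interlace}
\mu_n\le\nu_n\le\mu_{n+1},\qquad n\in\NN.
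\end{equation}

Suppose that $g\in C^2[0,1]$. If $g'(1)=0$, then $e_0=g''/\|g''\|_2$ spans the kernel of $A$. Otherwise $A$ is injective, and we put $e_0=0$. The partial sums
\[
S_nf=\sum_{k=0}^n\ip{f}{e_k}e_k
\]
converge to $f$ in $L^2$ for every $f\in L^2$, and $S_nY$ is the $n$-th partial sum of the KL expansion of $Y$. We compare $S_nf$ with the $n$-th partial sum $\sigma_nf$ of a sine series. This series is taken in the system $(h_k)$ if $g'(1)=0$, and in the system $(\sqrt2\sin(k\pi t))$ of the Wiener bridge if $g'(1)\ne0$.

A {\sl modulus} is a continuous, non-decreasing, concave function $\omega$ on $[0,1]$ with $\omega(0)=0$. Let $\cG_\omega$ be the set of admissible $g\in C^2[0,1]$ such that $|g''(s)-g''(t)|\le C\omega(|s-t|)$ for some $C$. Every function $g$ considered in \cite{BarLov} belongs to one of these sets. Our results are expressed through the sequence
\[
\Omega_n=2+\max_{1\le m\le n}\sqrt m\,\omega(1/m).
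\]
It satisfies $\Omega_n=o(\sqrt n)$ and $\Omega_n\le\Omega_{2n}\le\sqrt2\,\Omega_n$, and it is bounded if and only if $\omega(\delta)=O(\sqrt\delta)$. Informally, an oscillation of $g''$ with frequency near $n\pi$ and amplitude $\omega(1/n)$ can mix about $n\omega(1/n)^2$ neighbouring sines.

\begin{Thm}\label{Upper}
Let $\omega$ be a modulus and $g\in\cG_\omega$.
\begin{itemize}
\item[(i)] We have $\|e_n\|_\infty=O(\Omega_n^{2/3})$.
\item[(ii)] If $\Omega_n\to\infty$ and $f\in L^2$, then $S_nf(t)=o(\log\Omega_n)$ for almost every $t$.
\item[(iii)] If $(\Omega_n)$ is bounded and $f\in L^1$, then $S_nf-\sigma_nf\to0$ uniformly on compact subsets of $(0,1)$.
\end{itemize}
\end{Thm}

Our main result states that none of this can be improved, for any modulus.

\begin{Thm}\label{Lower}
Let $\omega$ be a modulus with $\Omega_n\to\infty$. There is $g\in\cG_\omega$ with $g'(1)=0$ that has both of the following properties.
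\begin{itemize}
\item[(i)] $\limsup_{n\to\infty}\Omega_n^{-2/3}\|e_n\|_\infty>0$.
\item[(ii)] For every sequence of positive numbers $\varepsilon_n\to0$ there is a continuous $f$ with
\[
\limsup_{n\to\infty}\frac{|S_nf(t)|}{\varepsilon_n\log\Omega_n}=\infty\qquad\text{for almost every } t.
\]
Such functions form a residual subset of $\cC=\{f\in C[0,1]:f(0)=0,\ \ip{f}{g''}=0\}$, with the uniform norm.
\end{itemize}
\end{Thm}

\begin{Rem}
Almost every path of $Y$ lies in $\cC$, and $S_nY\to Y$ uniformly with probability one (see \cite[Section 1]{BarLov}). For the function $g$ of Theorem \ref{Lower}, the choice $\varepsilon_n=1/\log\Omega_n$ shows that the same expansion diverges unboundedly almost everywhere for a Baire-generic element of $\cC$.
\end{Rem}

The two theorems give the exact smoothness threshold.

\begin{Cor}\label{Threshold}
For a modulus $\omega$ the following are equivalent.
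\begin{itemize}
\item[(a)] $\omega(\delta)=O(\sqrt\delta)$ as $\delta\to0$.
\item[(b)] $\sup_n\|e_n\|_\infty<\infty$ for every $g\in\cG_\omega$.
\item[(c)] $S_nf-\sigma_nf\to0$ locally uniformly on $(0,1)$ for all $g\in\cG_\omega$ and $f\in L^1$.
\item[(d)] $S_nf\to f$ almost everywhere for all $g\in\cG_\omega$ and $f\in C[0,1]$.
\end{itemize}
\end{Cor}

We single out the H\"older classes and the full class of \cite{BarLov}.

\begin{Cor}\label{Special}
(i) Let $0<\alpha<1/2$. If $g$ is admissible and $g''$ is H\"older continuous of order $\alpha$, then $\|e_n\|_\infty=O(n^{(1-2\alpha)/3})$. For some such $g$ this order is attained along a subsequence, and for every positive sequence $w_n=o(\log n)$ there is a continuous $f$ with $\limsup_n|S_nf|/w_n=\infty$ almost everywhere.

(ii) For every admissible $g\in C^2[0,1]$ we have $\|e_n\|_\infty=o(n^{1/3})$. For every positive sequence $w_n=o(n^{1/3})$ there is such a $g$ with $\limsup_n\|e_n\|_\infty/w_n=\infty$.
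\end{Cor}

\begin{Rem}
By the Menshov--Rademacher theorem, the partial sums of an $L^2$ function in {\sl any} orthonormal system are $o(\log n)$ almost everywhere (see \cite{KasSaa}). Thus a rank-one change of the Wiener covariance, by a function with almost $5/2$ derivatives, can turn the sines into a system with the worst possible rate. Slower rates occur as well. For $\omega(\delta)=\sqrt\delta\log(\ee^2/\delta)$ the sharp bounds are $O((\log n)^{2/3})$ for the eigenfunctions and $o(\log\log n)$ for the partial sums.
\end{Rem}

The condition $g'(1)=0$ in Theorem \ref{Lower} is unavoidable.

\begin{Pro}\label{Nonzero}
If $g\in C^2[0,1]$ is admissible and $g'(1)\ne0$, then $\sup_n\|e_n\|_\infty<\infty$, and $S_nf\to f$ almost everywhere for every $f\in L^2$.
\end{Pro}

Finally, it is observed in \cite[Remark 1.5]{BarLov} that $g''$ does not occur in the formulas for $\lambda_n$ and $e_n$. It nevertheless governs the size of $e_n$. If $g''$ is only integrable, the exponent $1/3$ becomes $1/2$.

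\begin{Pro}\label{Rough}
For every admissible $g$ we have $\|e_n\|_\infty\le\sqrt{(2n+1)\pi}$, $n\in\NN$. There is an admissible $g$ with absolutely continuous derivative such that $\limsup_nn^{-1/2}\|e_n\|_\infty>0$.
\end{Pro}

All proofs are in Section \ref{Proofs}. The divergence is obtained by realizing, inside the eigensystem of $A$, a version of Menshov's classical example built on the matrix $(1/(j-m))$, see \cite{KasSaa}. For this we add to $g''$ a train of wave packets with increasing frequencies. Muscalu, Tao and Thiele \cite{MTT} used functions of this type for a counterexample in another setting. The category argument goes back to Saks \cite{Sak}. The rank-one resolvent formula is also classical; see \cite[Section 2]{Naz} for the history of the corresponding determinant formula.

\section{Proofs}\label{Proofs}

We use three classical inequalities.
\begin{itemize}
\item Carleson--Hunt \cite{Car,Hun}: in either sine system, the partial sums of $f\in L^2$ converge to $f$ almost everywhere, and their maximal function has $L^2$ norm at most $C\|f\|_2$. (Both series are Fourier series of extensions of $f$ by reflection.)
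\item Menshov--Rademacher \cite{KasSaa}: for orthonormal $u_1,\dots,u_H$,
\[
\Big\|\max_{m\le H}\Big|\sum_{k\le m}x_ku_k\Big|\Big\|_2\le C\log(H+1)\Big(\sum_kx_k^2\Big)^{1/2}.
\]
\item Hilbert: $\sum_{l\ge0}\big(\sum_{j\ge0}x_j/(j+l+1)\big)^2\le\pi^2\sum_jx_j^2$.
\end{itemize}

The inverse of $A_0$ is the self-adjoint operator $Lu=-u''$ on $\cD=\{u\in H^2[0,1]:u(0)=u'(1)=0\}$. For admissible $g$ and $n\in\NN$, the equation $Ae_n=\lambda_ne_n$ gives $e_n(0)=0$ and
\begin{equation}\label{first}
e_n'(t)=\nu_n^2\int_t^1e_n(s)\,\dd s-K_ng'(t),\qquad K_n:=\nu_n^2\ip{g}{e_n},\qquad |K_n|\le\nu_n^2.
\end{equation}
Pairing \eqref{first} with $g'$, and then with $e_n'$, we get
\begin{equation}\label{energy}
\ip{e_n'}{g'}=0,\qquad\|e_n'\|_2=\nu_n.
\end{equation}

Until Theorem \ref{Upper} is proved, we fix $g\in\cG_\omega$, and the positive constants $C,c$ may depend on $g$ and $\omega$. Put
\[
\varphi=-g'',\qquad\gamma=g'(1),\qquad\varphi_k=\ip{\varphi}{h_k},
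\]
so that $g(t)=\gamma t+A_0\varphi(t)$. By \eqref{first}, as in \cite[Proposition 1.2]{BarLov},
\begin{equation}\label{ode}
e_n''+\nu_n^2e_n=K_n\varphi,\qquad e_n(0)=0,\qquad e_n'(1)=-\gamma K_n.
\end{equation}
The equation $Af=0$ means that $A_0f=\ip{g}{f}g$, so a non-zero solution requires $g\in\cD$, that is, $\gamma=0$. In that case $\ip{g}{\varphi}=\|g'\|_2^2=1$, and the solutions are the multiples of $\varphi$. This justifies the definition of $e_0$. For $\gamma=0$ we thus have $e_n\in\cD$ and $\ip{e_n}{\varphi}=0$ for all $n\in\NN$.

\begin{Lem}\label{Coeff}
For $N\in\NN$ we have $\sum_k\min\{1,k/N\}^2\varphi_k^2\le C\Omega_N^2/N$. If $\gamma=0$, then also $\sum_{n\le2N}K_n^2\le CN^3\Omega_N^2$.
\end{Lem}

\noindent{\bf Proof.}
Let $\ell$ be piecewise linear with nodes $j/N$, with $\ell(0)=0$ and $\ell(j/N)=\varphi(j/N)$ for $1\le j\le N$. Then
\[
\|\varphi-\ell\|_2^2+N^{-2}\|\ell'\|_2^2\le C\big(\omega(1/N)^2+1/N\big)\le C\Omega_N^2/N.
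\]
Since $\sum_k\mu_k^2\ip{\ell}{h_k}^2=\|\ell'\|_2^2$, the first claim follows. If $\gamma=0$, we pair \eqref{ode} with $\sigma_N\varphi\in\cD$ and use $\ip{e_n}{\varphi}=0$:
\[
K_n\|\sigma_N\varphi\|_2^2=-\ip{e_n}{L\sigma_N\varphi}-\nu_n^2\ip{e_n}{\varphi-\sigma_N\varphi}.
\]
Here $\|\sigma_N\varphi\|_2\to\|\varphi\|_2>0$. By Bessel's inequality and the first claim, for large $N$,
\[
\sum_{n\le2N}K_n^2\le C\sum_{k\le N}\mu_k^4\varphi_k^2+CN^4\sum_{k>N}\varphi_k^2\le CN^3\Omega_N^2.
\]
The remaining $N$ are covered by enlarging $C$.
\proofend

\noindent{\bf Proof of Theorem \ref{Upper} (i).}
Extend $\varphi$ continuously by constants and mollify it at scale $1/n$. The resulting function $\bar\varphi$ satisfies
\[
\|\varphi-\bar\varphi\|_\infty+n^{-1}\|\bar\varphi'\|_\infty+n^{-2}\|\bar\varphi''\|_\infty\le C\omega(1/n).
\]
Put $w=e_n-K_n\nu_n^{-2}\bar\varphi$, $E=|\nu_n^{-1}w'+\ii w|$ and $H=\max E$. By \eqref{first} and \eqref{energy}, $\|E\|_2\le C$ and $\|e_n\|_\infty\le H+C$. By \eqref{ode},
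\[
\big(\ee^{-\ii\nu_nt}(w'+\ii\nu_nw)\big)'=\ee^{-\ii\nu_nt}K_n(\varphi-\bar\varphi-\nu_n^{-2}\bar\varphi'').
\]
Hence $E$ has a Lipschitz constant $\Lambda\le C|K_n|\omega(1/n)/n$. It follows that $E\ge H/2$ on an interval of length $\frac12\min\{1,H/\Lambda\}$. Since $\|E\|_2\le C$, we obtain
\[
H^3\le C(1+\Lambda).
\]
If $\gamma=0$, then $|K_n|\le Cn^{3/2}\Omega_n$ by Lemma \ref{Coeff}. So $\Lambda\le C\Omega_n^2$ and $H\le C\Omega_n^{2/3}$. If $\gamma\ne0$, then $|\gamma K_n|=|e_n'(1)|\le Cn(H+1)$. So $H^3\le C(1+H)$, and the eigenfunctions are uniformly bounded.
\proofend

The remaining upper bounds use the resolvent. Let $r=r_m=(m+\frac14)\pi$, and parametrize the circle $\Gamma_m=\{|z|=r^2\}$ by
\[
z=\rho^2,\qquad\rho=r\ee^{\ii y/r},\qquad|y|\le\pi r/2.
\]
Then $|\dd z|=2r\,\dd y$ and $|\mathrm{Im}\,\rho|\ge2|y|/\pi$. The distance from $\rho$ to the multiples of $\pi/2$ is at least $\pi/4$, so $|\sin\rho|$ and $|\cos\rho|$ are both comparable with $\ee^{|\mathrm{Im}\,\rho|}$. Hence on $\Gamma_m$ the kernel of $G_0(z)=(L-z)^{-1}$ satisfies
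\begin{equation}\label{green}
G_0(z;s,t)=\frac{\sin(\rho(s\wedge t))\cos(\rho(1-s\vee t))}{\rho\cos\rho},\qquad
|G_0(z;s,t)|\le\frac Cr\,\ee^{-c|y||s-t|}.
\end{equation}
Put $p_z=G_0(z;\cdot,1)$, $v_z=G_0(z)\varphi$ and $u_z=(I-zA_0)^{-1}g=\gamma p_z+v_z$. Since $u_z=g+zA_0u_z$, integration by parts gives
\begin{equation}\label{F}
F(z):=1+z\ip{g}{u_z}=\ip{g'}{u_z'}=\gamma^2p_z(1)+2\gamma v_z(1)+\ip{\varphi}{v_z}.
\end{equation}
If $F(z)\ne0$, then $I-zA=I-zA_0+z\,g\otimes g$ is invertible, and
\begin{equation}\label{resolvent}
G(z):=A(I-zA)^{-1}=\sum_{n\ge1}\frac{e_n\otimes e_n}{\nu_n^2-z}=G_0(z)-\frac{u_z\otimes u_z}{F(z)}.
\end{equation}
If $F$ has no zero on $\Gamma_m$, integration of \eqref{resolvent} yields
\begin{equation}\label{contour}
\Delta_m(s,t):=\sum_{n\ge1:\,\nu_n<r}e_n(s)e_n(t)-\sum_{k\le m}h_k(s)h_k(t)
=\frac1{2\pi\ii}\oint_{\Gamma_m}\frac{u_z(s)u_z(t)}{F(z)}\,\dd z.
\end{equation}
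By \eqref{interlace}, the first sum has $m-1$ or $m$ terms.

\begin{Lem}\label{Vz}
On $\Gamma_m$ we have $\|v_z\|_\infty\le C\Omega_mr^{-3/2}$ and $\int\|v_z\|_\infty^2\,\dd y\le C\Omega_m^2r^{-3}$.
\end{Lem}

\noindent{\bf Proof.}
Comparing coefficients, we find that
\[
v_z=-\frac{r^2}{z}\,v_{-r^2}+\frac{z+r^2}{z}\sum_k\frac{\mu_k^2}{\mu_k^2+r^2}\,\frac{\varphi_k}{\mu_k^2-z}\,h_k.
\]
By \eqref{green}, $\|v_{-r^2}\|_\infty\le Cr^{-2}$. Also $|\mu_k+\rho|\ge r$ and $|\mu_k-\rho|\ge\max\{|\mu_k-r|,|\mathrm{Im}\,\rho|\}$. Therefore
\[
\|v_z\|_\infty\le\frac C{r^2}+\frac Cr\sum_k\frac{\min\{1,k/m\}|\varphi_k|}{|k-m|+|y|+1}.
\]
Now use Lemma \ref{Coeff}, with the Cauchy--Schwarz inequality for the first claim and Hilbert's inequality for the second.
\proofend

\noindent{\bf Proof of Proposition \ref{Nonzero}.}
Choose $\omega$ with $g\in\cG_\omega$. Boundedness was shown in the proof of Theorem \ref{Upper} (i). Since $p_z(1)=\rho^{-1}\tan\rho$, formula \eqref{F} and Lemma \ref{Vz} give, on $\Gamma_m$ with $m$ large,
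\begin{equation}\label{Flow}
|p_z(1)|\ge c/r,\qquad|F(z)-\gamma^2p_z(1)|\le C\|v_z\|_\infty=o(1/r),\qquad|F(z)|\ge c/r.
\end{equation}
By \eqref{green}, $|u_z(t)|\le Cr^{-1}\big(\ee^{-c|y|(1-t)}+(1+|y|)^{-1}\big)$. Thus $\|u_z\|_2\le Cr^{-1}(1+|y|)^{-1/2}$, and $|u_z(t)|\le C(1-t)^{-1}r^{-1}(1+|y|)^{-1}$ for $t<1$. Now \eqref{contour} gives $\|\Delta_m(\cdot,t)\|_2\le C/(1-t)$. As the eigenfunctions are bounded,
\[
\sup_m|S_mf(t)|\le\sup_m\Big|\sum_{k\le m}\ip{f}{h_k}h_k(t)\Big|+\frac{C\|f\|_2}{1-t}.
\]
Convergence is trivial for finite linear combinations of the $e_n$, which are dense in $L^2$. This bound and the Carleson--Hunt inequality extend it to all $f\in L^2$.
\proofend

\noindent{\bf Proof of Theorem \ref{Upper} (ii).}
By Proposition \ref{Nonzero} we may assume that $\gamma=0$. We first show that
\begin{equation}\label{block}
\big\|\sup_m|S_mf|\big\|_2\le C\log\Omega_N\,\|f\|_2\qquad\text{if } f=\sum_{N<n\le2N}f_ne_n.
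\end{equation}
Let $\|f\|_2=1$ and $U_{nk}=\ip{e_n}{h_k}$. By \eqref{ode}, $(\nu_n^2-\mu_k^2)U_{nk}=K_n\varphi_k$. So \eqref{interlace} gives
\[
|U_{nk}|\le\frac{C|K_n\varphi_k|}{N|n-k|},\qquad n>N,\quad k\notin\{n,n+1\}.
\]
The coefficient of $h_k$ in $S_mf-\sigma_mf$ is $\sum_nf_nU_{nk}(\one_{n\le m}-\one_{k\le m})$. The bracket is non-zero for exactly $|n-k|$ values of $m$. The terms with $k=n$ vanish, and those with $k=n+1$ contribute a function of norm at most $|f_m|$. Applying the Cauchy--Schwarz inequality in $n$ to the other terms, we obtain
\[
\sum_m\|S_mf-\sigma_mf\|_2^2\le2+\frac C{N^2}\sum_{N<n\le2N}K_n^2\sum_{k\ne n}\frac{\varphi_k^2}{|n-k|}\le C\Omega_N^4.
\]
In the last step we bounded the inner sum by $2\|\varphi\|_2^2/N+\sum_{k>N/2}\varphi_k^2$ and used both parts of Lemma \ref{Coeff}.

Put $H=\lceil\Omega_N^4\rceil$. Some residue class $J$ modulo $H$ satisfies $\sum_{m\in J}\|S_mf-\sigma_mf\|_2^2\le C$. By the Carleson--Hunt inequality, $\|\sup_{m\in J}|S_mf|\|_2\le C$. The points of $J$ cut the expansion of $f$ into blocks of at most $H$ terms. We apply the Menshov--Rademacher inequality to each block and sum the squares. This proves \eqref{block}.

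Now let $f\in L^2$ and $f^{(j)}=S_{2^{j+1}}f-S_{2^j}f$. By \eqref{block}, the function $\sum_j\sup_m|S_mf^{(j)}|^2/\log^2\Omega_{2^j}$ is integrable. Hence $\sup_m|S_mf^{(j)}|=o(\log\Omega_{2^j})$ almost everywhere. It remains to show that $\sup_j|S_{2^j}f|<\infty$ almost everywhere.

Let $R_j=r^2G(-r^2)$ with $r=r_{2^j}$. For $n\ge1$ this operator multiplies $e_n$ by $r^2/(r^2+\nu_n^2)$, which differs from $\one_{n\le2^j}$ by at most $C\min\{n2^{-j},2^j/n\}^2$. Hence
\[
\sum_j\|S_{2^j}f-S_0f-R_jf\|_2^2\le C\|f\|_2^2,
\]
and it suffices to bound $\sup_j|R_jf|$. We have $F(-r^2)=\sum_k\varphi_k^2/(\mu_k^2+r^2)\ge cr^{-2}$ and $\|v_{-r^2}\|_\infty\le Cr^{-2}$. So \eqref{green} and \eqref{resolvent} give $|R_jf|\le Cf^*+C\|f\|_1$, where the Hardy--Littlewood maximal function $f^*$ is finite almost everywhere.
\proofend

\noindent{\bf Proof of Theorem \ref{Upper} (iii).}
We show that the kernels of $S_N-\sigma_N$ are bounded on $[0,1]^2$, uniformly in $N$. By part (i), adding or removing a bounded number of terms does not affect this.

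Let $\gamma\ne0$. We subtract from \eqref{contour} the same formula for the Wiener bridge, in which $u_z=p_z$ and $F(z)=p_z(1)$. By \eqref{Flow} and the bound $\|u_z\|_\infty+\|p_z\|_\infty\le C/r$,
\[
\Big|\frac{u_z(s)u_z(t)}{F(z)}-\frac{p_z(s)p_z(t)}{p_z(1)}\Big|\le C\|v_z\|_\infty.
\]
By Lemma \ref{Vz} and the Cauchy--Schwarz inequality, $\oint\|v_z\|_\infty|\dd z|\le Cr\cdot r^{1/2}\cdot r^{-3/2}=C$, as required.

Let $\gamma=0$. Then $F(z)=\sum_k\varphi_k^2/(\mu_k^2-z)$, so on $\Gamma_m$
\[
\big|zF(z)+\|\varphi\|_2^2\big|\le\beta_m:=\sum_k\frac{\mu_k^2\varphi_k^2}{|\mu_k^2-r_m^2|}.
\]
Let $2\le H\le N\le m<N+H$. By Lemma \ref{Coeff},
\[
\beta_m\le\frac CN\sum_{k\le4N}\frac{\mu_k^2\varphi_k^2}{|k-m|+1}+\frac CN,\qquad\sum_{k\le4N}\mu_k^2\varphi_k^2\le CN.
\]
So the average of $\beta_m$ over these $m$ is at most $CH^{-1}\log H$. Fix $H$ for which this is below $\|\varphi\|_2^2/2$. For each $N\ge H$ there is then an $m\in[N,N+H)$ with $|F|\ge cr^{-2}$ on $\Gamma_m$. For this $m$, formula \eqref{contour} and Lemma \ref{Vz} give $|\Delta_m|\le Cr^3\int\|v_z\|_\infty^2\,\dd y\le C$, as required.

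In both cases $\|S_Nf-\sigma_Nf\|_\infty\le C\|f\|_1$. It is therefore enough to treat finite linear combinations $f$ of $e_0,e_1,\dots$, which are dense in $L^1$. For these, $S_Nf=f$ when $N$ is large. They are H\"older continuous, so $\sigma_Nf\to f$ locally uniformly on $(0,1)$ by the Dini--Lipschitz test and the localization principle.
\proofend

We turn to the examples. From now on $\varphi$ is the function to be constructed. For $\varphi\in L^1\setminus\{0\}$ put
\[
g_\varphi=A_0\varphi/\|(A_0\varphi)'\|_2.
\]
This function is admissible, $g_\varphi'(1)=0$, and $g_\varphi''$ is a multiple of $\varphi$. Let $\cS\subset\cD$ be the space of $C^\infty$ functions on $\RR$ supported in $[0,1]$. Fix $\chi\in\cS$ that is positive on $(0,1)$ and has $\|\chi\|_2^2=2$. The constants $C,c,C_0,c_0$ now depend only on $\chi$, while $O(\cdot)$ and $o(\cdot)$ may also depend on $\varphi$.

\begin{Lem}\label{Quasi}
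Let $\varphi,u\in\cS\setminus\{0\}$, $\ip{u}{\varphi}=0$ and $z,a\in\RR$. For $g=g_\varphi$ we have $\ip{u}{e_0}=0$ and
\[
\sum_{k\ge1}(\nu_k^2-z)^2\ip{u}{e_k}^2\le\|(L-z)u-a\varphi\|_2^2.
\]
If the right-hand side vanishes and $z=(n\pi)^2$ with $n\in\NN$, then $\lambda_n$ is simple and $e_n=\pm u/\|u\|_2$.
\end{Lem}

\noindent{\bf Proof.}
Both $u$ and $e_k$ lie in $\cD$ and are orthogonal to $\varphi$. So \eqref{ode} gives
\[
\ip{(L-z)u-a\varphi}{e_k}=\ip{u}{(L-z)e_k}=(\nu_k^2-z)\ip{u}{e_k},
\]
and Bessel's inequality applies. By \eqref{interlace}, $\nu_k=n\pi$ is possible only for $k=n$.
\proofend

Suppose that $\Omega_n\to\infty$, and write $T=\sqrt n\,\omega(1/n)$. The set $\cN=\{n:T=\Omega_n-2\}$ is infinite. Along it $T\to\infty$, and $T\le\sqrt n$ for large $n$. We shall perturb $\varphi$ by functions $d\in\cS$ with
\begin{equation}\label{small}
\|d\|_\infty+n^{-1}\|d'\|_\infty\le C_0\,\omega(1/n).
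\end{equation}
The first perturbation creates one tall eigenfunction.

\begin{Lem}\label{Peak}
Let $\varphi\in\cS$ and $1\le\|\varphi\|_2\le3$. For every sufficiently large $n\in\cN$ there is $d\in\cS$ satisfying \eqref{small} such that, for $g=g_{\varphi+d}$, the eigenvalue $\lambda_n$ is simple and $\|e_n\|_\infty>c_0T^{2/3}$.
\end{Lem}

\noindent{\bf Proof.}
We prescribe the eigenfunction and read off the perturbation. Put
\[
\theta=\omega(1/n)=T/\sqrt n,\qquad\ell=T^{-4/3},\qquad\rho=n\pi,\qquad z=\rho^2,\qquad\kappa=\rho\sqrt{1+\theta^2}.
\]
For $\tau\in[0,5]$ let $u=w_1+\tau w_2-\varphi$, where
\[
w_1(t)=\theta^{-1}T^{2/3}\chi(t/\ell)\sin(\rho t),\qquad w_2(t)=\theta^{-1}\chi(2t-1)\sin(\kappa t).
\]
For large $n$ these two functions have disjoint supports. Write $Q(u)=\ip{(L-z)u}{u}$. For $a\in\cS$ and $\xi\in\RR$,
\begin{align}
(L-z)(a\sin\xi t)&=\big((\xi^2-z)a-a''\big)\sin\xi t-2\xi a'\cos\xi t,\label{packet}\\
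Q(a\sin\xi t)&=\int_0^1\big(a'^2+(\xi^2-z)a^2\big)\sin^2\xi t\,\dd t.\notag
\end{align}
Hence
\[
Q(w_1)=O(nT^{2/3})=o(z),\qquad Q(w_2)=z\big(\tfrac12+o(1)\big),\qquad Q(\varphi)=-z\big(\|\varphi\|_2^2+o(1)\big).
\]
One integration by parts against the sine gives $\ip{(L-z)\varphi}{w_i}=O(z\theta^{-1}T^{2/3}/n)=o(z)$ for $i=1,2$. Therefore
\[
Q(u)/z=\tau^2/2-\|\varphi\|_2^2+o(1)
\]
uniformly in $\tau$, and we can choose $\tau\in[0,5]$ with $Q(u)=0$. Define
\[
d=z^{-1}(L-z)u-\varphi=z^{-1}(L-z)(w_1+\tau w_2)+z^{-1}\varphi''.
\]
Since $1/\ell\le n$ and $n\theta^2=T^2\ge1$, formula \eqref{packet} gives
\[
\|(L-z)w_1\|_\infty\le C\theta^{-1}T^{2/3}n/\ell=Cn^2\theta,\qquad
\|(L-z)w_2\|_\infty\le C\theta^{-1}(n^2\theta^2+n)\le Cn^2\theta.
\]
The derivatives obey the same bounds multiplied by $Cn$. The term $z^{-1}\varphi''$ and its derivative are $o(\theta)$. So \eqref{small} holds for large $n$.

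By construction $(L-z)u=z(\varphi+d)$ and $\ip{u}{\varphi+d}=Q(u)/z=0$. Lemma \ref{Quasi} shows that $\lambda_n$ is simple and $e_n=\pm u/\|u\|_2$. Finally, $\|u\|_2\le C/\theta$, while $\|u\|_\infty\ge cT^{2/3}/\theta$ for large $n$, because $\rho\ell\ge n^{1/3}\to\infty$.
\proofend

The second perturbation creates large partial sums on most of the interval.

\begin{Lem}\label{Menshov}
For each $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ with the following property. Let $\varphi\in\cS$ and $1\le\|\varphi\|_2\le3$. For every sufficiently large $n\in\cN$ there are $d\in\cS$ satisfying \eqref{small}, $\psi\in\cS$ with $\|\psi\|_\infty\le C_0$, and a set $J\subset\{n-1,\dots,2n\}$ such that, for $g=g_{\varphi+d}$, we have $\lambda_k>\lambda_{k+1}$ for $k\in J$ and
\[
\Big|\Big\{t:\max_{k\in J}|S_k\psi(t)|>c_\varepsilon\log T\Big\}\Big|>1-\varepsilon.
\]
\end{Lem}

\noindent{\bf Proof.}
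{\sl Step 1: two identities.} Let $M=\lfloor T^{1/6}\rfloor$, let $j,m$ range over $1,\dots,M$, and put $x_m=m-\frac12$. By partial fractions,
\[
\prod_{j}\frac{x_j-x}{j-x}=1-\sum_j\frac{b_j}{j-x},\qquad
b_j=\frac12\prod_{l=1}^{j-1}\Big(1+\frac1{2l}\Big)\prod_{l=1}^{M-j}\Big(1-\frac1{2l}\Big).
\]
The numbers $b_j$ increase with $j$ and are comparable with $\sqrt{j/(M+1-j)}$. Expansion at $x=\infty$ shows that $\sum_jb_j=M/2$. Put $a_m=b_{M+1-m}$. Setting $x=x_m$, and then reversing the indices, we obtain
\begin{equation}\label{cauchy}
\sum_j\frac{b_j}{j-x_m}=1\quad\text{for each }m,\qquad\sum_m\frac{a_m}{j-x_m}=1\quad\text{for each }j.
\end{equation}

{\sl Step 2: the perturbation.} Put $\rho=n\pi$, $W=\|\varphi\|_2^2$ and
\[
\theta=\frac{M^3}{\sqrt n},\qquad D=\frac{2\theta^2\rho^2}{MW}=\frac{2\pi^2nM^5}{W},\qquad
\kappa_j=\sqrt{\rho^2+jD},\qquad z_m=\rho^2+x_mD.
\]
Since $M^6\le T\le\sqrt n$, we have $\theta\le\omega(1/n)$, $\theta\le M^{-3}$ and $\rho\le\kappa_j\le2\rho$.

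Divide $[0,1]$ into consecutive intervals $I_j$ of length $|I_j|=2b_j/M\ge cM^{-3/2}$. Let $\chi_j$ be $\chi$ carried to $I_j$ by an affine change of variable. Define
\[
\psi_j=\alpha_j\chi_j\sin(\kappa_jt),\qquad\psi=\sum_j\psi_j,\qquad d=\theta\psi,
\]
where $\alpha_j>0$ is fixed by $\|\psi_j\|_2^2=|I_j|$. As $\min_j\kappa_j|I_j|\to\infty$, we have $\alpha_j\to1$ uniformly in $j$. Thus $\|\psi\|_\infty\le C_0$, and \eqref{small} holds.

{\sl Step 3: approximate eigenfunctions.} Let $w_m=\sum_j\psi_j/(j-x_m)$. The supports of the $\psi_j$ do not overlap. So \eqref{cauchy} and \eqref{packet} give
\begin{equation}\label{wm}
\ip{w_m}{\psi}=\frac2M,\qquad\sum_ma_mw_m=\psi,\qquad(L-z_m)w_m=D\psi+O(nM^{3/2}).
\end{equation}
Here and below the errors are uniform in $j$, $m$ and $t$. Put
\[
\tau_m=\frac{\ip{w_m}{\varphi+d}}{\ip{\varphi}{\varphi+d}},\qquad u_m=w_m-\tau_m\varphi,
\]
so that $\ip{u_m}{\varphi+d}=0$. The total variation of $\chi_j\varphi$ is $O(1)$, and hence $\ip{\psi_j}{\varphi}=O(1/n)$. Using $1/n=\theta^2M^{-6}$, we find that
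\[
\tau_m=\frac{2\theta/M+O(M/n)}{W+O(\theta M/n)}=\frac{2\theta}{MW}\big(1+O(\theta M^{-3})\big).
\]
Also $z_m=\rho^2(1+O(\theta^2))$. Therefore $\tau_m=O(M^{-3})$ and $\tau_mz_m=D/\theta+O(DM^{-3})$. Since $nM^{3/2}=O(DM^{-3})$, it follows from \eqref{wm} that
\begin{equation}\label{um}
(L-z_m)u_m=D\psi+\tau_mz_m\varphi+\tau_m\varphi''+O(nM^{3/2})=\frac D\theta(\varphi+d)+O(DM^{-3}).
\end{equation}

{\sl Step 4: the partial sums.} For $g=g_{\varphi+d}$, let $k_j$ be the number of $k\ge1$ with $\nu_k\le\kappa_j$, and let $J=\{k_1,\dots,k_M\}$. Then $\lambda_k>\lambda_{k+1}$ for $k\in J$, and $n-1\le k_j\le2n$ by \eqref{interlace}. We have $z_m\le\kappa_j^2-D/2$ if $m\le j$, and $z_m\ge\kappa_j^2+D/2$ if $m>j$. Hence Lemma \ref{Quasi} and \eqref{um} give
\[
\|S_{k_j}u_m-\one_{m\le j}u_m\|_2=O(M^{-3}).
\]
As $\tau_m=O(M^{-3})$, the same holds with $w_m$ in place of $u_m$. We multiply by $a_m$ and sum over $m$, using $\sum_ma_m=M/2$:
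\[
\Big\|S_{k_j}\psi-\sum_{m\le j}a_mw_m\Big\|_2=O(M^{-2}).
\]
On $I_j$ the sum equals $\Lambda_j\psi$, where
\[
\Lambda_j=\sum_{m\le j}\frac{a_m}{j-m+1/2}\ge a_j\log j.
\]
Thus $\sum_j\int_{I_j}|S_{k_j}\psi-\Lambda_j\psi|^2\,\dd t=O(M^{-3})$. By Chebyshev's inequality, outside a set of measure $O(M^{-3})$,
\begin{equation}\label{pointwise}
|S_{k_j}\psi(t)|\ge a_j(\log j)|\psi(t)|-1,\qquad t\in I_j,\quad1\le j\le M.
\end{equation}

Let $0<\delta<1/2$. For large $n$, the intervals $I_j$ with $j\notin[\delta M,(1-\delta)M]$ have total length at most $C\sqrt\delta$. For the other $j$ we have $a_j\log j\ge c\sqrt\delta\log T$. Moreover $|\psi|\ge\delta^2/2$ outside a set of measure at most $|\{t\in[0,1]:\chi(t)<\delta\}|+C\delta$. Choose $\delta$, depending only on $\varepsilon$, so that these two exceptional sets have total measure below $\varepsilon/2$. Then \eqref{pointwise} gives the claim for large $n$.
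\proofend

\noindent{\bf Proof of Theorem \ref{Lower}.}
{\sl Step 1: stability.} For $g=g_\varphi$, the operator $A$ depends continuously in norm on $\varphi\in L^1\setminus\{0\}$, and $e_0$ depends continuously on $\varphi\in C[0,1]\setminus\{0\}$. So $e_n$ (up to sign, if $\lambda_n$ is simple) and $S_k\psi$ (if $\lambda_k>\lambda_{k+1}$) vary continuously in $L^2$. The uniform norm and the measure of a strict superlevel set are lower semicontinuous under $L^2$ convergence. Hence the conclusions of Lemmas \ref{Peak} and \ref{Menshov} persist, with the same $n$, $\psi$ and $J$, for all continuous functions uniformly close enough to $\varphi+d$.

{\sl Step 2: construction of $g$.} Start with $\varphi^{(0)}\in\cS$, $\|\varphi^{(0)}\|_2=2$, and $\eta_0=1$. At stage $i\ge1$ put $\varphi^{(i)}=\varphi^{(i-1)}+d_i$. For odd $i$, take $d_i$ from Lemma \ref{Peak}. For even $i$, take it from Lemma \ref{Menshov}, using each of the values $\varepsilon=1/2,1/3,\dots$ infinitely often. Choose the index $n_i\in\cN$ so large that $C_0\omega(1/n_i)\le\eta_{i-1}/2$ and, if $i\ge2$,
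\[
\omega(1/n_i)\le\tfrac12\omega(1/n_{i-1}),\qquad n_i\omega(1/n_i)\ge2n_{i-1}\omega(1/n_{i-1}).
\]
Then choose $0<\eta_i\le\eta_{i-1}/2$ so that the conclusion of stage $i$ persists within uniform distance $\eta_i$ of $\varphi^{(i)}$.

All the norms $\|\varphi^{(i)}\|_2$ lie in $[1,3]$, so the construction continues. The uniform limit $\varphi$ satisfies $\|\varphi-\varphi^{(i)}\|_\infty\le\eta_i$. Thus the conclusions of all stages hold for $g=g_\varphi$, and the odd stages give (i). For $|s-t|=\delta>0$,
\[
|\varphi(s)-\varphi(t)|\le O(\delta)+C_0\delta\sum_{n_i\le1/\delta}n_i\omega(1/n_i)+2C_0\sum_{n_i>1/\delta}\omega(1/n_i)=O(\omega(\delta)),
\]
because each sum is at most twice its largest term and $\omega(x)/x$ is non-increasing. Hence $g\in\cG_\omega$.

{\sl Step 3: proof of (ii).} For $q\in\NN$ put
\[
V_qf=\sup_{n\ge q}\frac{|S_nf|}{\varepsilon_n\log\Omega_n},\qquad\cE_q=\big\{f\in\cC:|\{V_qf\le q\}|\ge1/q\big\}.
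\]
The sets $\{V_qf\le q\}$ increase with $q$. If $f$ lies in no $\cE_q$, they are therefore all null, and $f$ has the required property. If $f_i\in\cE_q$ and $f_i\to f$ uniformly, then $V_qf\le q$ on $\limsup_i\{V_qf_i\le q\}$, a set of measure at least $1/q$. So $\cE_q$ is closed. By Baire's theorem it remains to show that it contains no ball.

Suppose that $\cE_q$ contains the closed ball with centre $f_*$ and radius $R>0$. Let $f\in\cC$, $\|f\|_\infty\le1$. The $2q$ sets $\{V_q(f_*+jRf/(2q))\le q\}$, $1\le j\le2q$, each have measure at least $1/q$. By Bonferroni's inequality, two of them meet in measure at least $1/(2q^2)$. Taking the difference of the two functions, we get
\begin{equation}\label{saks}
|\{V_qf\le4q^2/R\}|\ge1/(2q^2)\qquad\text{for all }f\in\cC\text{ with }\|f\|_\infty\le1.
\end{equation}
Consider the infinitely many even stages that use one fixed $\varepsilon<1/(2q^2)$, with their $n$, $T$ and $\psi$. Since $e_0(0)=0$, the functions $f=\psi-S_0\psi$ belong to $\cC$. They are uniformly bounded, and $S_kf=S_k\psi+O(1)$. Once $n>q$, we have
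\[
V_qf\ge\frac{c_\varepsilon\log T-O(1)}{\log(\sqrt2(T+2))\,\sup_{k\ge n-1}\varepsilon_k}
\]
on a set of measure greater than $1-\varepsilon$. The right-hand side tends to infinity, which contradicts \eqref{saks}.
\proofend

\noindent{\bf Proof of Corollary \ref{Threshold}.}
By Theorem \ref{Upper}, (a) implies (b) and (c). By Carleson's theorem, (c) implies (d). If (a) fails, then $\Omega_n\to\infty$, and Theorem \ref{Lower} with $\varepsilon_n=1/\log\Omega_n$ shows that (b) and (d) fail.
\proofend

\noindent{\bf Proof of Corollary \ref{Special}.}
For (i), apply the two theorems with $\omega(\delta)=\delta^\alpha$, for which $\Omega_n=2+n^{1/2-\alpha}$. The upper bound in (ii) follows from $\Omega_n=o(\sqrt n)$. Given $w_n=\varepsilon_nn^{1/3}$ with $\varepsilon_n\to0$, choose a modulus with $\omega(1/n)\ge\varepsilon_n+n^{-1/4}$. Then $\Omega_n\to\infty$ and $\Omega_n^{2/3}/w_n\ge\varepsilon_n^{-1/3}\to\infty$, so Theorem \ref{Lower} (i) gives the claim.
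\proofend

\noindent{\bf Proof of Proposition \ref{Rough}.}
By \eqref{energy} and \eqref{interlace}, $e_n(t)^2=2\int_0^te_ne_n'\,\dd s\le2\nu_n\le(2n+1)\pi$.

For the example let $\varphi\in\cS\setminus\{0\}$, and take $\rho=n\pi$, $z$ and $Q$ as in the proof of Lemma \ref{Peak}. Put $w(t)=\sqrt\rho\,\chi(\rho t)$ and $u=\tau w-\varphi$. Then $\|w\|_2^2=2$, $\|w\|_1=O(n^{-1/2})$ and $Q(w)=bz$, where $b=\|\chi'\|_2^2-2$ is positive by Wirtinger's inequality. Hence
\[
Q(u)/z=b\tau^2-\|\varphi\|_2^2+o(1)
\]
locally uniformly in $\tau$. So $Q(u)=0$ for some $\tau=b^{-1/2}\|\varphi\|_2+o(1)$. The function
\[
d=z^{-1}(L-z)u-\varphi=-\tau\sqrt\rho\,(\chi''+\chi)(\rho t)+z^{-1}\varphi''
\]
has $\|d\|_1=O(n^{-1/2})$. By Lemma \ref{Quasi}, for $g=g_{\varphi+d}$ and large $n$, the eigenvalue $\lambda_n$ is simple and $\|e_n\|_\infty=\|u\|_\infty/\|u\|_2>c\sqrt n$, with $c$ independent of $\varphi$.

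By Step 1 of the proof of Theorem \ref{Lower}, this conclusion is stable under small changes of $\varphi+d$ in $L^1$. We iterate as in Step 2 of that proof, now in the $L^1$ norm, with $n_i\to\infty$, $\|d_i\|_1\le\eta_{i-1}/2$ and $\eta_0<\|\varphi^{(0)}\|_1$. The limit $\varphi\in L^1$ is non-zero, and $g_\varphi$ has the required properties.
\proofend

\appendix

\noindent{\bf\Large Appendix}

\section{Connections with the equiconvergence theorem of Khromov}\label{App}

Khromov \cite{Khr} proved equiconvergence inside $(0,1)$, for all $f\in L^1$, for integral operators whose kernel $R$ has the smoothness and the diagonal jump of a Green function. We refer to the formulation in \cite[Chapter 1, Theorem 3.2]{Min}. For symmetric kernels of order two it has two further hypotheses. The operator must be injective, and the variation in $s$ of $\partial_s^2R(s,t)$ must be bounded uniformly in $t$. The survey \cite{Min} also reports that the variation condition cannot be omitted for general kernels.

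For $R(s,t)=s\wedge t-g(s)g(t)$ we have $\partial_s^2R(s,t)=-g''(s)g(t)$ off the diagonal. The two hypotheses therefore say that $g'(1)\ne0$ and that $g''$ has bounded variation. Theorem \ref{Upper} (iii) needs neither of them, and assumes instead that $g''$ is H\"older continuous of order $1/2$. The case $g'(1)=0$, which Khromov's theorem excludes, is Nazarov's critical perturbation with a square integrable $\varphi$ \cite[Corollary 2 and Theorem 2]{Naz}. By Proposition \ref{Nonzero}, it is the only case in which a $C^2$ function $g$ can have either of the properties in Theorem \ref{Lower}.

\begin{thebibliography}{99}

\bibitem{BarLov} M. Barczy and R. L. Lovas. Karhunen--Lo\`eve expansion for a generalization of Wiener bridge. arXiv:1602.05084.

\bibitem{Car} L. Carleson. On convergence and growth of partial sums of Fourier series. {\sl Acta Math.} 116 (1966), 135--157.

\bibitem{CKM} P. Chigansky, M. Kleptsyna and D. Marushkevych. On the eigenproblem for Gaussian bridges. arXiv:1706.09298.

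\bibitem{Dar} D. A. Darling. The Cram\'er--Smirnov test in the parametric case. {\sl Ann. Math. Statist.} 26 (1955), 1--20.

\bibitem{Hun} R. A. Hunt. On the convergence of Fourier series. In {\sl Orthogonal Expansions and their Continuous Analogues}, Southern Illinois University Press, 1968, 235--255.

\bibitem{KasSaa} B. S. Kashin and A. A. Saakyan. {\sl Orthogonal Series}. American Mathematical Society, 1989.

\bibitem{Khr} A. P. Khromov. Equiconvergence theorems for integrodifferential and integral operators. {\sl Math. USSR-Sb.} 42 (1982), 331--355.

\bibitem{Min} A. M. Minkin. Equiconvergence theorems for differential operators. arXiv:math/0602406.

\bibitem{MTT} C. Muscalu, T. Tao and C. Thiele. A counterexample to a multilinear endpoint question of Christ and Kiselev. arXiv:math/0108156.

\bibitem{Naz} A. I. Nazarov. On a set of transformations of Gaussian random functions. arXiv:0805.1967.

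\bibitem{NazPet} A. I. Nazarov and Yu. P. Petrova. The small ball asymptotics in Hilbert norm for the Kac--Kiefer--Wolfowitz processes. {\sl Theory Probab. Appl.} 60 (2016), 460--480.

\bibitem{Rad} D. C. Rademacher. Sobolev--Mercer expansions and applications to stochastic processes. arXiv:2606.30786.

\bibitem{Sad} I. V. Sadovnichaya. Equiconvergence of eigenfunction expansions for Sturm--Liouville operators with a distributional potential. {\sl Mat. Sb.} 201 (2010), no. 9.

\bibitem{Sak} S. Saks. Sur les fonctionnelles de M. Banach et leur application aux d\'eveloppements des fonctions. {\sl Fund. Math.} 10 (1927), 186--196.

\bibitem{Zho} D.-X. Zhou. The covering number in learning theory. {\sl J. Complexity} 18 (2002), 739--767.

\end{thebibliography}

\end{document}
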